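# Normalized Belief Functions: Label Invariance, 3-Monotonicity and the Irrelevance of Unobserved Variables Determine the Disjunctive Rule and the Generalized Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smets derived the disjunctive rule of combination (DRC) and the generalized Bayesian theorem (GBT) from two requirements: the conjunctive combination of independent observations and a generalized likelihood principle. We replace both by one requirement that each of them implies: a conditionally independent variable that is not observed may be ignored. We consider rules that are defined on all finite frames and do not depend on the labels of the outcomes. For normalized beliefs, the new requirement forces the DRC and the GBT as soon as the beliefs produced on the observation space are 3-monotone, and 2-monotonicity is not enough. For unnormalized beliefs we determine all its 3-monotone solutions. Among 3-monotone rules, either requirement of Smets therefore suffices without the other. For normalized beliefs we also obtain a quantitative form of the theorem, with an optimal constant.

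**KEYWORDS:** *belief functions, generalized Bayesian theorem, disjunctive rule of combination, likelihood principle, Choquet capacities.*

## 1. INTRODUCTION

This paper derives the DRC and the GBT from weaker requirements than those of Smets [1].

Let $\Theta$ be a finite set of hypotheses, say diseases, and let $X$ be a finite set of outcomes, say symptoms. For each $i\in\Theta$ we are given a plausibility function $\mathrm{pl}_i$ on $X$. We want the plausibility of $x\subseteq X$ when the hypothesis is only known to lie in $\theta\subseteq\Theta$, and the plausibility of $\theta$ when $x$ has been observed. With unnormalized conditioning the two numbers are equal. The DRC and the GBT give them the value

$$G(x,\theta)=1-\prod_{i\in\theta}\bigl(1-\mathrm{pl}_i(x)\bigr). \tag{1.1}$$

Smets [1, Theorems 1–4] deduced (1.1) from two requirements. By R1, the beliefs induced on $\Theta$ by conditionally independent observations combine by the conjunctive rule. By R2, the generalized likelihood principle, the answer depends only on the numbers $\mathrm{pl}_i(x)$ and $\mathrm{pl}_i(\bar x)$, $i\in\theta$. Thus R1 presupposes a particular rule of combination, and R2 discards most of the given information in advance.

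### 1.1. Unobserved Variables

Suppose a second symptom $Y$, independent of $X$ under each disease, is added to the model but is never examined. Our Requirement R0 says that the diagnosis should not change. It follows at once from R1, and also from R2.

Throughout, a rule is defined on all finite frames $X$ and is unaffected by renaming their elements. It has *order $k$* if the beliefs it produces on $X$ are $k$-monotone. The rules considered by Smets produce belief functions, so they have every order. We prove the following.

1. For normalized beliefs, (1.1) is the only rule of order 3 that satisfies R0. No continuity is assumed. The statement fails at order 2 whenever $|\Theta|\ge2$.
2. For unnormalized beliefs, the rules of order 3 that satisfy R0 are the conjunctive combinations of the GBT of the normalized beliefs with a prior. The prior depends only on the numbers $\mathrm{pl}_i(X)$ and has them as its singleton plausibilities.
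3. R1 alone implies (1.1). For rules of order 3, so does R2 alone.
4. For normalized beliefs, every rule of order 3, whether or not it satisfies R0, is within relative error $(|\theta|-1)/(2K)$ of (1.1) after a certain unobserved variable, built from $K-1$ copies of $X$, has been added. The constant is optimal.

### 1.2. Content

Section 2 fixes the framework. Section 3 states the characterizations. Section 4 obtains the DRC and the GBT as limits. Section 5 treats stability and the role of the hypotheses, section 6 gives a numerical example, and section 7 concludes. The theorems are proved in the appendix.

### 1.3. Historical Notes

Formula (1.1) comes from Smets' thesis [3]. It is discussed by Shafer [4] and by Dubois and Denœux [6]; Cuzzolin [7] gives a recent survey. Walley [5] characterized the representations of statistical evidence for which independent observations combine by Dempster's rule, taking them from the outset to be functions of the likelihoods. Bronevich [8] and Ressel [9] studied which functions, applied event by event, preserve higher-order monotonicity. Theorem 3(b) below is close in spirit to their work. Our other results assume no eventwise form.

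The closest results concern probabilities. Durante, Sarkoci and Sempi [10] characterized the independence copula by its invariance under measure-preserving transformations. Bloch and Fritz [11, Theorem 3.1] proved that the product is the only way of forming a joint distribution that commutes with arbitrary maps, applied separately to each factor. Wilson [12] gave a related axiomatic justification of Dempster's rule. We require commutation only with bijections and with the removal of an independent factor, and the same map acts under all hypotheses. We also do not assume that the output comes from a joint distribution.

Three known ideas enter the proofs. Averaging over exchangeable copies is familiar from finite de Finetti theorems (Diaconis and Freedman [13]). Uncrossing is standard for submodular functions (Lovász [14]). Enlarging an experiment and then relabeling it is a device from derivations of the likelihood principle (Evans, Fraser and Monette [15]).

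Smets' own proof uses only small frames. Our proofs of Theorems 1 and 2 use the rule on arbitrarily large finite frames.

## 2. BELIEF FUNCTIONS

### 2.1. Background

All frames are finite and non-empty. A **basic belief assignment** (bba) on $X$ is a probability distribution $m$ on the subsets of $X$ [1, 2]. It is **normalized** if $m(\emptyset)=0$. Its **focal sets** are the sets of positive mass. If $S$ is a random set with law $m$, the belief, plausibility and commonality functions are

$$\mathrm{bel}(x)=\Pr(\emptyset\ne S\subseteq x),\qquad \mathrm{pl}(x)=\Pr(S\cap x\neq\emptyset),\qquad q(x)=\Pr(S\supseteq x).$$

Each of them determines $m$. In particular, $q(x)=\sum_{y\subseteq x}(-1)^{|y|+1}\mathrm{pl}(y)$ for $x\ne\emptyset$. The **conjunctive rule** intersects independent random sets, so it multiplies commonalities.

A **capacity** is a monotone function $v:2^X\to[0,1]$ with $v(\emptyset)=0$. It is **$k$-alternating** (Choquet [16]) if for all $A_1,\dots,A_k\subseteq X$

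$$v\Bigl(\bigcap_j A_j\Bigr)\le\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\,v\Bigl(\bigcup_{j\in J}A_j\Bigr).$$

The dual function $v(X)-v(\bar x)$ is then called $k$-monotone. A 3-alternating capacity is 2-alternating, and a plausibility function is $k$-alternating for every $k$.

A function $f$ on a lattice of sets is **submodular** if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$, and **modular** if equality always holds. For capacities, submodular means 2-alternating.

**LEMMA 1.** *Let $v$ be a 2-alternating capacity and $C$ any set.*

*(a) If $A\subseteq B$, then $0\le v(B\cup C)-v(A\cup C)\le v(B)-v(A)$. In particular, $v(B)=0$ implies $v(B\cup C)=v(C)$.*

*(b) If $v$ is 3-alternating and $v(A)+v(B)=v(A\cup B)+v(A\cap B)$, then the same equality holds for the pair $A\cup C$, $B\cup C$.*

**Proof.** (a) Apply submodularity to $B$ and $A\cup C$, whose intersection contains $A$.

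(b) The sets $A$, $B$ and $(A\cap B)\cup C$ have intersection $A\cap B$. After cancellation by the hypothesis, their 3-alternating inequality reads

$$v(A\cup C)+v(B\cup C)\le v(A\cup B\cup C)+v((A\cap B)\cup C).$$

Submodularity gives the reverse inequality. QED

### 2.2. Models, Tables and Rules

Fix $\Theta=\{1,\dots,n\}$. We identify an element with its singleton.

A **model** $M$ on $X$ is a family $(m_i)_{i\in\Theta}$ of bbas on $X$, with plausibility functions $\mathrm{pl}_i$. It is normalized if every $m_i$ is, and **probabilistic** if all focal sets are singletons.

If $N$ is a model on $Y$, then $M\otimes N$ is the model on $X\times Y$ whose $i$th bba is the law of $S\times S'$, where $S$ and $S'$ are drawn independently from the $i$th bbas of $M$ and $N$. The variables $X$ and $Y$ are then conditionally independent in the sense of [1]. We write $M^K$ for the product of $K$ copies of $M$.

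A **table** for $M$ is a function $P:2^X\times2^\Theta\to[0,1]$ such that, for every $x$, $P(x,\cdot)$ is a plausibility function on $\Theta$ with $P(x,i)=\mathrm{pl}_i(x)$. As in [1], it is read in both directions, with unnormalized conditioning:

$$\mathrm{pl}_X(x\mid\theta)=P(x,\theta)=\mathrm{pl}_\Theta(\theta\mid x).$$

The table has **order $k$** if every $P(\cdot,\theta)$ is a $k$-alternating capacity.

A **rule** assigns a table $P^M$ to every model $M$ on every frame, and is **label invariant**:

$$P^{\varphi M}(\varphi x,\theta)=P^M(x,\theta)\quad\text{for every bijection }\varphi:X\to X'.$$

A *rule on normalized models* need only be defined for those models. A rule has order $k$ if all its tables do. We write $q^M(\cdot\mid x)$ for the commonality function of $P^M(x,\cdot)$.

Formula (1.1) defines a rule $G^M$ of every order. Indeed, if the $S_i$ are independent with laws $m_i$, then $G^M(x,\theta)$ is the probability that $S_i$ meets $x$ for some $i\in\theta$. This is a plausibility function in each argument.

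**LEMMA 2.** *Let $P$ be a table and $I\subseteq\theta$. If $\mathrm{pl}_j(x)=0$ for all $j\in\theta\setminus I$, then $P(x,\theta)=P(x,I)$.*

**Proof.** $P(x,I)\le P(x,\theta)\le P(x,I)+\sum_{j\in\theta\setminus I}\mathrm{pl}_j(x)$. QED

### 2.3. The Requirements of Smets

In this notation the requirements of [1] are as follows.

**R1.** $q^{M\otimes N}(\theta\mid x\times y)=q^M(\theta\mid x)\,q^N(\theta\mid y)$ for all $M,N,x,y,\theta$.

**R2.** $P^M(x,\theta)$ depends only on $\theta$ and on the numbers $\mathrm{pl}_i(x)$, $\mathrm{pl}_i(\bar x)$, $i\in\theta$.

Label invariance is a consequence of R2, so it adds nothing to the hypotheses of [1].

## 3. THE DISJUNCTIVE RULE OF COMBINATION AND THE GENERALIZED BAYESIAN THEOREM

**REQUIREMENT R0.** *For every model $M$ on $X$ in the domain of the rule and every normalized model $N$ on $Y$,*

$$P^{M\otimes N}(x\times Y,\theta)=P^M(x,\theta)\qquad\forall x\subseteq X,\ \forall\theta\subseteq\Theta.$$

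R1 implies R0, because $P^N(Y,\cdot)$ gives plausibility 1 to every singleton and hence $q^N(\cdot\mid Y)=1$. R2 implies R0, because $x\times Y$ and its complement have the same conditional plausibilities as $x$ and $\bar x$.

**THEOREM 1. THE DRC AND THE GBT,** *normalized beliefs. A rule of order 3 on normalized models satisfies R0 if and only if it is the rule $G$. In that case, for every non-empty $\theta$,*

$$\mathrm{bel}_X(x\mid\theta)=\prod_{i\in\theta}\mathrm{bel}_i(x),\qquad q^M(\theta\mid x)=\prod_{i\in\theta}\mathrm{pl}_i(x).$$

In this setting R1, R2 and the fact that $\mathrm{bel}_X(\cdot\mid\theta)$ is a belief function all become conclusions.

For a general model put $t_i=\mathrm{pl}_i(X)$ and $t=(t_i)_{i\in\Theta}$. Let $M^*$ be the normalized model with $\mathrm{pl}^*_i=\mathrm{pl}_i/t_i$. When $t_i=0$, take $m_i^*$ to be vacuous, that is, $m_i^*(X)=1$.

**THEOREM 2. THE SOLUTIONS OF R0,** *general case. For every $t\in[0,1]^\Theta$, choose a bba $\mu_t$ on $\Theta$ whose singleton plausibilities are the $t_i$. Then*

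$$P^M(x,\theta)=\sum_{J\subseteq\Theta}\mu_t(J)\,G^{M^*}(x,\theta\cap J) \tag{3.1}$$

*defines a rule of every order that satisfies R0. Every rule of order 3 that satisfies R0 has this form.*

Formula (3.1) is the conjunctive combination of the GBT for $M^*$ with the prior $\mu_t$, as in [1, section 5.1]. If $\kappa_t$ is the commonality function of $\mu_t$, it is equivalent to

$$q^M(\theta\mid x)=\kappa_t(\theta)\prod_{i\in\theta}\mathrm{pl}^*_i(x). \tag{3.2}$$

The rule $G$ corresponds to $\kappa_t(\theta)=\prod_{i\in\theta}t_i$. Either requirement of Smets selects this solution.

**THEOREM 3. EACH REQUIREMENT SUFFICES,** *general case.*

*(a) A rule that satisfies R1 is the rule $G$. No assumption on its order is needed.*

*(b) A rule of order 3 that satisfies R2 is the rule $G$.*

For $n\ge2$, let $\mu_t$ have plausibility function $\max_{i\in\theta}t_i$. The resulting rule satisfies R0 and differs from $G$. By Theorem 3 it violates both R1 and R2. So on general models R0 is strictly weaker than each of them.

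## 4. DERIVATION BY REPLICATION

### 4.1.

Let $\Delta$ be the probabilistic model on the frame $\Theta$ that gives mass 1 to $\{i\}$ under hypothesis $i$. It describes a perfect test. For $K\ge1$, define the **replicated model**

$$M_K=M\otimes(M^*)^{K-1}\otimes\Delta$$

on $Z=X^K\times\Theta$. We write $Z=X\times Y_K$, where $Y_K=X^{K-1}\times\Theta$.

Call $Z_i=X^K\times\{i\}$ the $i$th **slice**. Under hypothesis $i$, the random set of $M_K$ is empty with probability $1-t_i$. Otherwise it is $S_1\times\dots\times S_K\times\{i\}$, where the $S_k$ are independent with law $m_i^*$.

A **slice permutation** permutes the $K$ coordinates, with a separate permutation in each slice. It is a bijection of $Z$ that preserves $M_K$. Call a table for $M_K$ **symmetric** if it is invariant under all slice permutations. By label invariance, every rule gives $M_K$ a symmetric table.

**THEOREM 4. REPLICATION.** *Let $M$ be normalized, let $r=|\theta|\ge1$, and let $P$ be a symmetric table of order 3 for $M_K$. Then*

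$$\bigl|P(x\times Y_K,\theta)-G^M(x,\theta)\bigr|\le\frac{r-1}{2K}\,G^M(x,\theta). \tag{4.1}$$

*The constant $(r-1)/2$ cannot be replaced by a smaller one valid for all $K$ and $M$, even for tables that come from rules of every order.*

### 4.2.

The perfect test can be replaced by repetitions of any one probabilistic test that distinguishes the hypotheses.

**THEOREM 5. UNOBSERVED REPETITIONS.** *Consider a rule of order 3 on normalized models, and let $r=|\theta|\ge1$.*

*(a) Let $M$ be normalized, and let $T$ be a probabilistic model on a frame $E$ whose $n$ distributions are pairwise distinct. For every $K$,*

$$\limsup_{L\to\infty}\bigl|P^{M^K\otimes T^L}(x\times X^{K-1}\times E^L,\theta)-G^M(x,\theta)\bigr|\le\frac{r-1}{2K}.$$

*(b) If $M$ itself is probabilistic with pairwise distinct distributions, then*

$$\lim_{L\to\infty}P^{M^L}(x\times X^{L-1},\theta)=G^M(x,\theta).$$

For an identifiable statistical model, a rule of order 3 therefore yields the GBT as soon as it ignores unobserved repetitions of that same experiment.

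## 5. PROPERTIES OF THE CHARACTERIZATION

### 5.1. Stability

Consider a rule of order 3 and a normalized model $M$. Suppose that, for given $x$ and $\theta$, the two sides of R0 differ by at most $\varepsilon$ for every normalized $N$. Letting $K\to\infty$ in (4.1) gives

$$|P^M(x,\theta)-G^M(x,\theta)|\le\varepsilon .$$

The bound does not depend on the sizes of $X$ and $\Theta$.

### 5.2. Rules of Order Two

**THEOREM 6.** *Every rule of order 2 on normalized models that satisfies R0 has $P^M\ge G^M$ for all $M$. If $n\geq2$, there is a rule of order 2 that satisfies R2, hence R0, and differs from $G$ on a normalized model.*

So order 3 cannot be lowered in Theorem 1. At order 2, the rule $G$ is the most committed solution of R0 on normalized models.

### 5.3. Uninformative Variables

For $n\ge2$, it is not enough to impose R0 only when $N$ has the same bba under all hypotheses.

To see this, put $m_\wedge(S)=\min_i m_i(S)$ and $c=\sum_S m_\wedge(S)$. With probability $c$, let all the $S_i$ equal one set drawn from $m_\wedge/c$. Otherwise draw them independently from $(m_i-m_\wedge)/(1-c)$. Let $P^M(x,\theta)$ be the probability that $S_i$ meets $x$ for some $i\in\theta$.

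This is a rule of every order. Multiplying every $m_i$ by the same normalized bba multiplies $m_\wedge$ by it as well, so the restricted form of R0 holds. But when all the $m_i$ are equal, $P^M(x,\theta)=\mathrm{pl}_1(x)$ for every non-empty $\theta$, which is not (1.1). The same rule shows that Theorem 5(b) fails without the distinctness assumption.

### 5.4. Label Invariance

Label invariance says that the conditional beliefs are all that the rule may use. It excludes rules that use further structure on the frame.

For instance, Dempster's model [17] for Bernoulli trials declares trial $k$ a success under hypothesis $i$ when $\xi_k\le p_i$, the $\xi_k$ being independent and uniform on $[0,1]$. Its tables have every order. A success at the first trial gives $\theta$ the plausibility $\max_{i\in\theta}p_i$, however many trials follow. If $n\ge2$ and the $p_i\in(0,1)$ are distinct, Theorem 5(b) shows that these tables cannot all belong to one label invariant rule of order 3.

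## 6. EXAMPLE

In the diagnosis example of [1, Table 1], the symptom $x_3$ has plausibility $0.8$ under the first disease and $0.4$ under the second. Consider its plausibility given that one of these two diseases holds.

| Assumptions | Conclusion on $\mathrm{pl}(x_3\mid\{1,2\})$ |
|---|---|
| any table | lies in $[0.8,\ 1]$ |
| order 2 and R0 | lies in $[0.88,\ 1]$ |
| order 3, computed in $M_{10}$ | lies in $[0.836,\ 0.924]$ |
| order 3, computed in $M_{100}$ | lies in $[0.8756,\ 0.8844]$ |
| order 3 and R0 | equals $0.88$ |

A rule of order 3 may return the maximum, $0.8$, for the original model. It must then return at least $0.836$ once nine repetitions and a perfect test have been added to the model, although none of them is carried out.

## 7. CONCLUSIONS

For label invariant rules of order 3 on all finite frames, the irrelevance of unobserved independent variables determines the DRC and the GBT on normalized beliefs. On unnormalized beliefs it leaves free only the belief induced by the trivial observation $X$, and either requirement of Smets removes that freedom.

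The DRC is usually read as assuming that the conditional beliefs come from distinct sources [4]. In our framework this independence is a consequence of R0. A rule that treats normalized conditional beliefs as dependent must use information beyond those beliefs, or fail to have order 3, or let unobserved variables affect its conclusions.

## APPENDIX

Let $\Omega=\{0,1\}^K$, ordered coordinatewise. An *up-set* is a subset of $\Omega$ closed upwards, and a *down-set* is the complement of an up-set. For $s\in\Omega$, let $\bar s$ be the mean of its coordinates. Let $C_k$ be the up-set $\{s:s_k=1\}$. Let $B_a$ be the probability on $\Omega$ under which the coordinates are independent and equal 1 with probability $a$. Put $\delta=1/(4\sqrt K)$.

**LEMMA 3.** *Let $f$ be a submodular function on the up-sets of $\Omega$, with $f(\emptyset)=0$ and $f(C_1)=\dots=f(C_K)$. Suppose that $0\le f(V)-f(U)\le B_a(V\setminus U)$ whenever $U\subseteq V$. Then*

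$$f(C_1)\ge a f(\Omega)-\delta.$$

**Proof.** In the list $C_1,\dots,C_K$, repeatedly replace two incomparable sets by their union and their intersection. Each step preserves the sum of the indicator functions and does not increase the sum of the values of $f$. It strictly increases the sum of the squared cardinalities, so the process ends with a chain. The indicators of this chain add up to $K\bar s$, so it consists of the sets $\{\bar s\ge k/K\}$, $k=1,\dots,K$. Hence

$$f(C_1)\ge\frac1K\sum_{k=1}^K f(\{\bar s\ge k/K\})=\int_0^1 f(\{\bar s>u\})\,du .$$

The integrand is non-negative and is at least $f(\Omega)-B_a(\bar s\le u)$. Integrating over $[0,a]$ only gives

$$f(C_1)\ge af(\Omega)-\mathbb E(a-\bar s)^+,$$

where the expectation is under $B_a$. Since $\mathbb E\bar s=a$,

$$\mathbb E(a-\bar s)^+=\tfrac12\mathbb E|\bar s-a|\le\tfrac12\sqrt{a(1-a)/K}\le\delta.$$

QED

Now fix a model $M$ and sets $x\subseteq X$ and $\theta\subseteq\Theta$. Put $r=|\theta|$ and $a_i=\mathrm{pl}^*_i(x)$. Let $\chi:X^K\to\Omega$ record which coordinates lie in $x$. For an up-set $U$, put

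$$U[i]=\chi^{-1}(U)\times\{i\}\subseteq Z_i .$$

The map $U\mapsto U[i]$ preserves unions and intersections.

Let $S_1,\dots,S_K$ be non-empty subsets of $X$, and let $h\in\Omega$ record which of them meet $x$. Every $z\in S_1\times\dots\times S_K$ has $\chi(z)\le h$, and some such $z$ has $\chi(z)=h$. So this product meets $\chi^{-1}(U)$ exactly when $h\in U$. In the model $M_K$, the set $U[i]$ therefore has plausibility $t_iB_{a_i}(U)$ under hypothesis $i$, and plausibility 0 under the other hypotheses.

Let $P$ be a table of order 2 for $M_K$, and put $v=P(\cdot,\theta)$. Lemma 2 gives

$$v(U[i])=t_iB_{a_i}(U)\quad(i\in\theta),\qquad v(Z_i)=0\quad(i\notin\theta). \tag{A.1}$$

Since $x\times Y_K=\bigcup_{i\in\Theta}C_1[i]$, Lemma 1(a) then gives

$$P(x\times Y_K,\theta)=v\Bigl(\bigcup_{i\in\theta}C_1[i]\Bigr). \tag{A.2}$$

**LEMMA 4.** *Let $P$ be a symmetric table of order 2 for $M_K$, and put*

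$$H=\sum_{I\subseteq\theta}P(Z,I)\prod_{i\in I}a_i\prod_{i\in\theta\setminus I}(1-a_i).$$

*Then $P(x\times Y_K,\theta)\ge H-r\delta$. If $P$ has order 3, then also $P(x\times Y_K,\theta)\le H+r\delta$, and $U\mapsto v(U[i]\cup W)$ is modular for all $i\in\theta$ and $W\subseteq Z\setminus Z_i$.*

**Proof.** Fix $i\in\theta$ and $W\subseteq Z\setminus Z_i$, and put

$$f(U)=v(U[i]\cup W)-v(W).$$

This function is submodular and vanishes at $\emptyset$. Permuting the coordinates in slice $i$ alone fixes $W$, so the values $f(C_k)$ are equal. By Lemma 1(a) and (A.1), for $U\subseteq V$,

$$0\le f(V)-f(U)\le t_iB_{a_i}(V\setminus U).$$

Lemma 3 gives $f(C_1)\ge a_if(\Omega)-\delta$.

If $P$ has order 3, then $f$ is modular by (A.1) and Lemma 1(b). In that case $t_iB_{a_i}-f$ also satisfies the hypotheses of Lemma 3. This gives $t_ia_i-f(C_1)\ge a_i(t_i-f(\Omega))-\delta$, that is, $f(C_1)\le a_if(\Omega)+\delta$.

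We have shown that

$$v(C_1[i]\cup W)=a_i\,v(Z_i\cup W)+(1-a_i)\,v(W)+e, \tag{A.3}$$

where $e\ge-\delta$ at order 2 and $|e|\le\delta$ at order 3.

Starting from (A.2), apply (A.3) to the slices $i\in\theta$ one after another. At each stage we have a convex combination of values of $v$, so each stage adds an error with the same bounds as $e$. The final combination is the one defining $H$, with $v(X^K\times I)$ in place of $P(Z,I)$. These two numbers are equal:

$$v(X^K\times I)=P(X^K\times I,I)=P(Z,I).$$

The first equality is Lemma 2. The second follows from Lemma 1(a), since $P(X^K\times(\Theta\setminus I),I)=0$ by Lemma 2. QED

**Proof of Theorem 1.** The rule $G$ satisfies R2, hence R0. Conversely, apply Lemma 4 to $P^{M_K}$. As $M$ is normalized, $P^{M_K}(Z,I)=1$ for every non-empty $I$, so $H=G^M(x,\theta)$. By R0, $P^{M_K}(x\times Y_K,\theta)=P^M(x,\theta)$. Letting $K\to\infty$ gives $P^M=G^M$. The formulas for bel and $q$ follow from the representation of $G$ by independent random sets. QED

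**Proof of Theorem 2.** Let $J$ have law $\mu_t$, let $S_i$ have law $m_i^*$, and let all these random sets be independent. The right side of (3.1) is the probability that $S_i$ meets $x$ for some $i\in\theta\cap J$. It is a plausibility function in each argument, and it equals $t_ia_i=\mathrm{pl}_i(x)$ for $\theta=\{i\}$. It depends on $(M,x)$ only through the numbers $t_i$ and $\mathrm{pl}_i(x)$, because $i\notin J$ almost surely when $t_i=0$. Hence it is label invariant and satisfies R0.

Put $R=\{i:S_i\cap x\ne\emptyset\}$. This set contains each $i$ independently with probability $a_i$. As a function of $\theta$, (3.1) is the plausibility function of $J\cap R$, which gives (3.2).

Conversely, take a rule of order 3 that satisfies R0. Let $O_t$ be the model on a one-point frame $\{*\}$ with $\mathrm{pl}_i(*)=t_i$. Let $\mu_t$ be the bba of $P^{O_t}(*,\cdot)$; its singleton plausibilities are the $t_i$. The model $M$ is a relabeling of $O_t\otimes M^*$, so two uses of R0 give

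$$P^{M_K}(Z,I)=P^M(X,I)=P^{O_t}(*,I)=\Pr(J\cap I\ne\emptyset).$$

In Lemma 4 we therefore have $H=\Pr(J\cap R\cap\theta\ne\emptyset)$, which is the right side of (3.1). By R0 and Lemma 4, $|P^M(x,\theta)-H|\le r\delta$. Let $K\to\infty$. QED

**Proof of Theorem 3.** (a) For $x=\emptyset$ every table vanishes, so assume $x\neq\emptyset$. Let $M^{(0)}$ be the model on $X$ that is vacuous under every hypothesis. Let $M^{(i)}$ have the bba $m_i$ under hypothesis $i$ and be vacuous under the others. Consider the following two models on $X^n\times\Theta$:

$$M\otimes(M^{(0)})^{n-1}\otimes\Delta\qquad\text{and}\qquad M^{(1)}\otimes\dots\otimes M^{(n)}\otimes\Delta .$$

Under hypothesis $i$, their random sets are $S\times X^{n-1}\times\{i\}$ and $X^{i-1}\times S\times X^{n-i}\times\{i\}$, where $S$ has law $m_i$. The bijection that exchanges coordinates 1 and $i$ in slice $i$, for every $i$, carries the first model to the second. It maps $x^n\times\Theta$ onto itself. So this observation induces the same commonality function in both models.

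If a singleton has plausibility 1, it is contained in every focal set. Hence $q^{M^{(0)}}(\cdot\mid x)=q^\Delta(\cdot\mid\Theta)=1$. For the same reason, $q^{M^{(i)}}(\theta\mid x)$ equals $\mathrm{pl}_i(x)$ if $i\in\theta$, and 1 otherwise. (These are the simple support functions of [1, section 4.2].) Applying R1 to both models gives

$$q^M(\theta\mid x)=\prod_{i=1}^n q^{M^{(i)}}(\theta\mid x)=\prod_{i\in\theta}\mathrm{pl}_i(x).$$

(b) Fix a non-empty $\theta$. The number $q^M(\theta\mid x)$ is an alternating sum of the $P^M(x,I)$, $I\subseteq\theta$. By R2 it depends only on $\mathrm{pl}_i(x)$ and $\mathrm{pl}_i(\bar x)$ for $i\in\theta$.

If $t_i=0$ for some $i\in\theta$, then $q^M(\theta\mid x)\le\mathrm{pl}_i(x)=0$, as required. Otherwise we may change the bbas outside $\theta$ and assume that all $t_i>0$. Since R2 implies R0, (3.2) gives

$$q^M(\theta\mid x)=\rho(t)\prod_{i\in\theta}\mathrm{pl}_i(x),\qquad \rho(t)=\kappa_t(\theta)\Big/\prod_{i\in\theta}t_i .$$

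Put $t_i'=\min(1,2t_i)$, and consider two models on a two-point frame. The first gives mass $t_i$ to the whole frame. The second gives mass $t_i'-t_i$ to each point and $2t_i-t_i'$ to the whole frame. In both, the remaining mass goes to $\emptyset$.

Each point has plausibility $t_i$ in both models, while the whole frame has plausibility $t_i$ in the first and $t'_i$ in the second. Hence $\rho(t)=\rho(t')$. After finitely many such steps we obtain $\rho(t)=\rho(1,\dots,1)$. This equals 1, since $\mu_{(1,\dots,1)}$ is vacuous. QED

**Proof of Theorem 4.** Number the hypotheses so that $\theta=\{1,\dots,r\}$, and put $p_i=1-a_i$. All the $t_i$ equal 1.

**1.** For down-sets $D_1,\dots,D_r$, put

$$\Phi(D_1,\dots,D_r)=1-v\Bigl(\bigcup_{i\le r}(\Omega\setminus D_i)[i]\Bigr).$$

By Lemma 4, $\Phi$ is modular in each argument. It vanishes when some $D_i$ is empty, because $v(Z_i)=1$.

Write ${\downarrow}s=\{s':s'\le s\}$. A modular function $g$ on down-sets with $g(\emptyset)=0$ satisfies

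$$g(D)=\sum_{s\in D}\bigl[g({\downarrow}s)-g({\downarrow}s\setminus s)\bigr].$$

This follows by induction on $|D|$: take $s$ maximal in $D$, and apply modularity to $D\setminus s$ and ${\downarrow}s$. Using the formula in each argument in turn, we obtain a signed measure $\lambda$ on $\Omega^r$ with

$$\lambda(D_1\times\dots\times D_r)=\Phi(D_1,\dots,D_r).$$

By (A.1), its $i$th marginal is $B_{a_i}$.

**2.** Fix $i<j$ and down-sets $D_k$ for $k\ne i,j$. Restrict $\lambda$ to the points whose $k$th component lies in $D_k$ for all such $k$, and let $\eta$ be the marginal of this restriction on components $i,j$. We claim that $\eta\ge0$ and that its two marginals are at most $B_{a_i}$ and $B_{a_j}$.

Put $W=\bigcup_{k\ne i,j}(\Omega\setminus D_k)[k]$. Given $s,s'\in\Omega$, put $U=\Omega\setminus{\downarrow}s$ and $U'=\Omega\setminus{\downarrow}s'$. For $C\subseteq Z$, put

$$\gamma(C)=v\bigl((U\cup s)[i]\cup C\bigr)-v\bigl(U[i]\cup C\bigr).$$

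By Lemma 1(a), $\gamma$ is non-increasing. The definition of $\lambda$ gives

$$\eta(s,s')=\gamma\bigl(W\cup U'[j]\bigr)-\gamma\bigl(W\cup(U'\cup s')[j]\bigr)\ge0,$$

$$\eta(s\times\Omega)=\gamma(W)\le\gamma(\emptyset)=B_{a_i}(s).$$

The other marginal is treated in the same way.

**3.** On $\Omega^r$, let $y_i$ be the proportion of zeros in the $i$th component. It is the average of the indicators of the down-sets $\Omega\setminus C_k$ in that component. By symmetry, $v(\bigcup_{i\le r}C_{k_i}[i])$ does not depend on $k_1,\dots,k_r$. Averaging over these indices and using (A.2) gives

$$1-P(x\times Y_K,\theta)=\int\prod_i y_i\,d\lambda .$$

Put $d_i=y_i-p_i$. Under $B_{a_i}$ it has mean 0 and variance $p_ia_i/K$. Expand $\prod_i(p_i+d_i)$ and group the terms by their first two factors of type $d$:

$$\prod_i y_i=\prod_i p_i+\sum_i d_i\prod_{k\ne i}p_k+\sum_{i<j}d_id_j\prod_{k<j,\,k\ne i}p_k\prod_{k>j}y_k .$$

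The first term integrates to $1-G^M(x,\theta)$, and the second to 0.

The integral of $d_id_j\prod_{k>j}y_k$ is an average of integrals $\int d_id_j\,d\eta$, with $\eta$ as in step 2. By the Cauchy–Schwarz inequality, its absolute value is at most

$$\frac{\sqrt{p_ia_ip_ja_j}}{K}\le\frac{p_ia_j+p_ja_i}{2K}.$$

Put $w_j=a_j\prod_{k<j}p_k$, so that $\sum_jw_j=G^M(x,\theta)$. For $i<j$,

$$(p_ia_j+p_ja_i)\prod_{k<j,\,k\ne i}p_k\le w_j+w_i.$$

The total error is thus at most

$$\sum_{i<j}\frac{w_i+w_j}{2K}=\frac{r-1}{2K}\,G^M(x,\theta).$$

This proves (4.1).

**4.** For optimality, take $X=\{0,1\}$ and $x=\{1\}$. Let every $m_i$ be the probability giving mass $a$ to 1, where $0<a<1/2$. Draw $\nu$ from the binomial distribution with parameters $K$ and $a$. Given $\nu$, draw $z^1,\dots,z^n\in X^K$ independently and uniformly among the vectors with $\nu$ ones. For $A\subseteq Z$ and $I\subseteq\Theta$, put

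$$P(A,I)=\Pr\bigl((z^i,i)\in A\text{ for some }i\in I\bigr).$$

This is a table of every order for $M_K$.

A bijection of $Z$ that preserves $M_K$ preserves each slice. Since $a\ne1/2$, it also preserves the number of ones, and so it preserves $P$. We therefore obtain a rule of every order by transporting $P$ to the relabelings of $M_K$ and using $G$ for all other models.

As $a\to0$ with $K$ fixed,

$$P(x\times Y_K,\theta)=1-\mathbb E(1-\nu/K)^r=Ka\bigl(1-(1-1/K)^r\bigr)+O(a^2),$$

whereas $G^M(x,\theta)=ra+O(a^2)$. The relative error tends to

$$1-\frac Kr\bigl(1-(1-1/K)^r\bigr)=\frac{r-1}{2K}+O(K^{-2}).$$

QED

**Proof of Theorem 5.** (a) Let $e_L:E^L\to\Theta$ select a distribution of $T$ nearest to the empirical distribution. By the weak law of large numbers, $\Pr_i(e_L\ne i)\to0$ under each hypothesis $i$. Define $\pi_L:X^K\times E^L\to Z$ by $\pi_L(z,\tau)=(z,e_L(\tau))$. For $A\subseteq Z$ and $I\subseteq\Theta$, put

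$$P_L(A,I)=P^{M^K\otimes T^L}\bigl(\pi_L^{-1}(A),I\bigr).$$

Each $P_L$ is a plausibility function in $I$ and a 3-alternating capacity in $A$.

A slice permutation lifts to the bijection of $X^K\times E^L$ that permutes the coordinates of $z$ according to the value of $e_L(\tau)$. The focal sets of $M^K\otimes T^L$ have the form $S_1\times\dots\times S_K\times\{\tau\}$, with masses symmetric in the $S_k$, so this bijection preserves the model. Hence $P_L$ is invariant under slice permutations.

Moreover, $P_L(A,i)$ differs by at most $\Pr_i(e_L\ne i)$ from the plausibility of $A$ under hypothesis $i$ in $M_K$. Every limit point of the sequence $(P_L)$ is therefore a symmetric table of order 3 for $M_K$. The $P_L$ lie in a fixed finite-dimensional cube, so (4.1) and compactness give (a).

(b) Take $T=M$ in (a). The upper limit of the error is at most $(r-1)/(2K)$ for every $K$, hence it is 0. QED

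**Proof of Theorem 6.** The inequality $P^M\ge G^M$ follows as in the proof of Theorem 1, using only the lower bound of Lemma 4.

For the second assertion, put $P^M(x,\theta)=G^M(x,\theta)$ unless $\{1,2\}\subseteq\theta$. In that case put

$$P^M(x,\theta)=1-\bigl(1-\mathrm{pl}_1(x)-\mathrm{pl}_2(x)\bigr)^+\prod_{i\in\theta\setminus\{1,2\}}\bigl(1-\mathrm{pl}_i(x)\bigr).$$

To see that this is a table, draw $\xi$ uniformly from $[0,1]$. Form a random subset of $\Theta$ that contains 1 when $\xi<\mathrm{pl}_1(x)$, contains 2 when $\xi>1-\mathrm{pl}_2(x)$, and contains each other $i$ independently with probability $\mathrm{pl}_i(x)$. Its plausibility function is $P^M(x,\cdot)$.

R2 holds by construction, and with it label invariance. When $\mathrm{pl}_1(x)=\mathrm{pl}_2(x)=1/2$ and $\theta=\{1,2\}$, the rule gives 1 while $G$ gives $3/4$.

It remains to check order 2. Call a set function $g$ *good* if it is non-negative and non-increasing and, for each point $z$, the decrement $g(x)-g(x\cup z)$ is non-increasing in $x$. A capacity $v$ is 2-alternating exactly when $1-v$ is good. So each $1-\mathrm{pl}_i$ is good.

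With $u=\mathrm{pl}_1+\mathrm{pl}_2$, the function $(1-u)^+$ is good, because its decrement is

$$\min\bigl\{u(x\cup z)-u(x),\,(1-u(x))^+\bigr\}.$$

A product $gg'$ of good functions is good, because its decrement is

$$\bigl[g(x)-g(x\cup z)\bigr]g'(x)+g(x\cup z)\bigl[g'(x)-g'(x\cup z)\bigr].$$

Hence every $1-P^M(\cdot,\theta)$ is good, and the rule has order 2. QED
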